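\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}

\title{A Union Bound Suffices for the Kernel Reconstruction Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The main theorem of Barzilai et al.\ (2025) states that more than $n(d+2)$ random queries to a kernel model almost surely determine its training set of at most $n$ points in $\R^d$. We give a short proof that rounds the parameters to a grid and takes a union bound. It uses no manifolds and no implicit function theorem. It also needs no separate count of the queries at which the kernel is singular, so more than $n(d+1)$ queries suffice, and this is optimal. The printed theorem omits a condition that its original proof uses, and it is false without it: no wrong model may agree with the true one on an open set of positive probability. This condition is necessary, so our proof covers every instance in which the printed conclusion holds. It is automatic for continuous kernels on connected domains of dimension at least two.
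\end{abstract}

\section{Introduction}
A kernel model is a weighted sum with one term for each training point, so its outputs carry information about individual examples. \citet{barzilai2025} turned this observation into an attack: query the model at random inputs, fit a second kernel model to the answers, and read off the centers of the fit. Their main theorem says that, with enough queries, an exact fit must contain the whole training set.

The reason to expect this is that there are more equations than unknowns. Two things complicate the count. An equation may be degenerate, and a query may sit on a singularity of the fitted model, whose centers are chosen after the queries are seen. The original proof handles these by two different dimension arguments on manifolds, and spends $n$ extra queries on the singularities. This leads us to ask: \emph{Can one elementary estimate handle both?}

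We show that it can. In both cases, the query is a simple zero of a function from a fixed countable list. Knowing $p$ parameters to accuracy $\eps$ therefore confines each of the $m$ queries to a set of volume $O(\eps)$. There are only $O(\eps^{-p})$ parameter values to try at this accuracy, and $\eps^{m-p}\to0$ when $m>p$. Our contributions are the following.

\begin{enumerate}
\item We prove the reconstruction theorem, including vector-valued outputs and recovery of the coefficients, from the mean value theorem, Fubini's theorem and a union bound. The complete proof is Appendices~\ref{app:union} and~\ref{app:main}.
\item The same proof improves the requirement $m>n(d+2)$ to $m>n(d+1)$, which cannot be lowered for any $n$ and $d$.
\item We determine exactly when the printed statement is true. It fails, for example, for the Laplace kernel on the line, and it holds for that kernel in every higher dimension.
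\end{enumerate}

\section{Related Works}
\paragraph{Data Reconstruction.}
The setting and the theorem are due to \citet{barzilai2025}, and theirs is the only earlier proof we know for this class of kernels. We keep two of its ideas. One is to pass from a degenerate zero of an analytic function to a derivative that has a simple zero there. This device is classical; see, e.g., \citet{mityagin2020}. The other is to invert a kernel matrix in order to recover the data from the function. Both are proved again below.

\paragraph{Identification from Generic Samples.}
\citet{sontag1996,sontag2002} showed that $p+1$ generic samples distinguish a given member of a $p$-parameter analytic family from all others, and $p$ samples may fail to do so \citep{sontag2026}. Related results are the finite witness theorem of \citet{amir2023} and the identifiability theorems of \citet{alberti2026}. The count $p+1$ is thus known in analytic and subanalytic settings, and \citet{barzilai2025} note it for kernels that have no singularities. The general theorems rest on the stratification and dimension theory of semianalytic or subanalytic sets. We use none of that theory, and the singularities allowed here are only described by $C^1$ maps.

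\paragraph{Covering Arguments.}
Covering a parameter set by small balls and summing probabilities is a standard method for embedding theorems \citep{sauer1991,baranski2020}, and we borrow it from there. In those works the randomness enters the equations linearly. Here it enters through the queries, and a simple zero takes the place of linearity.

\section{Preliminaries on the Reconstruction Attack}\label{sec:prelim}
Let $\X\subseteq\R^d$ be open and let $k:\X\times\X\to\R$ be symmetric. The kernel $k$ is \emph{strictly p.d.} if its matrix on every finite set of distinct points is positive definite. Fix $n\ge N$. The \emph{attacked model} $f$ and a \emph{candidate} $\hat f$ are functions $\X\to\R^C$ of the form
\[
f(z)=\sum_{i=1}^N\alpha_i\,k(z,x_i),\qquad\qquad \hat f(z)=\sum_{i=1}^n\hat\alpha_i\,k(z,\hat x_i).
\]
The training points $x_i\in\X$ are distinct and the vectors $\alpha_i\in\R^C$ are nonzero, while $\hat x_i\in\X$ and $\hat\alpha_i\in\R^C$ are arbitrary. The attacker draws independent queries $z_1,\dots,z_m$ from a distribution $\D$ and minimizes
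\[
\frac1{mC}\sum_{j=1}^m\|\hat f(z_j)-f(z_j)\|^2
\]
over the $\hat x_i$ and $\hat\alpha_i$. Since $f$ is itself a candidate, the minimizers are exactly the candidates that agree with $f$ at all queries.

We say that \emph{reconstruction succeeds} if every minimizer satisfies $\hat f\equiv f$ on $\X$ and
\begin{equation}\label{eq:coef}
\sum_{i:\,\hat x_i=u}\hat\alpha_i=\sum_{i:\,x_i=u}\alpha_i\qquad\text{for every }u\in\X.
\end{equation}
In particular, every training point is then one of the $\hat x_i$. After repeated centers are merged, the training points carry their true coefficients and all other centers carry zero.

\section{Theoretical Guarantees}
The regularity assumption is that of \citet{barzilai2025}.

\begin{definition}
A kernel $k$ is \emph{almost analytic} if there are $C^1$ maps $\Gamma_s:\X\to\X$, $s\in\N$, such that $k$ is analytic near $(x,z)$ whenever $z\ne\Gamma_s(x)$ for all $s$.
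\end{definition}

For instance, the Laplace kernel $e^{-\gamma\|x-z\|}$ is almost analytic with $\Gamma_s(x)=x$. The next definition names the only obstruction to reconstruction.

\begin{definition}
An \emph{impostor} is a candidate $\hat f\not\equiv f$ that agrees with $f$ on an open set $U\subseteq\X$ with $\D(U)>0$.
\end{definition}

\begin{theorem}\label{thm:main}
In the setting of Sec.~\ref{sec:prelim}, let $k$ be strictly p.d.\ and almost analytic, let $\D$ have a density, and let $m>n(d+1)$. Then reconstruction succeeds with probability $1$ if and only if there is no impostor.
\end{theorem}

\citet{barzilai2025} assert success with probability $1$ under these hypotheses with $m>n(d+2)$, and do not mention impostors. Their proof excludes them implicitly, when it infers from $\hat f\not\equiv f$ that $\hat f-f$ vanishes to finite order at each point where it is analytic. Sec.~\ref{sec:analysis} shows that impostors can exist. Because Thm.~\ref{thm:main} is an equivalence, it contains every true instance of their statement. In the usual settings the condition requires no checking.

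\begin{proposition}\label{prop:auto}
Let $\X$ be connected. Suppose that $k$ is analytic, or that $d\ge2$ and $k$ is continuous and almost analytic. Then a candidate that agrees with $f$ on a nonempty open set equals $f$. In particular, there is no impostor.
\end{proposition}

Applying this on $\R^d$ and restricting to $\X$, we obtain the reconstruction guarantee on every open $\X$, for the RBF kernel in every dimension and for the Laplace kernel when $d\ge2$.

Appendix~\ref{app:proofs} proves Thm.~\ref{thm:main} in two steps. The first is the union bound: given countably many $C^1$ functions $h(\theta,z)$ with $\theta\in\R^p$, almost surely no single $\theta$ makes more than $p$ queries simple zeros of functions on the list. The second is to write down a list, with $p=n(d+1)$, for which a wrong minimizer would do exactly that. At a regular query we use a derivative of the error. At a singular query we use one coordinate of the equation $z-\Gamma_s(x)=0$.

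\section{Analysis}\label{sec:analysis}
\paragraph{Comparison with the Original Proof.}
The original proof first runs a dimension argument showing that no candidate is singular at more than $n$ queries, and sets those queries aside. It sorts the others by their vector of vanishing orders, appends the corresponding derivatives to the evaluation map, and finds a submatrix of rank $m$ in the Jacobian. It then applies the Submersion Level Set Theorem on the open set of wrong parameters and projects the resulting manifolds to null sets.

Here the first argument disappears, because lying on a singularity constrains a query just as well as lying on a zero of the error. This is also why $n$ queries are saved. The rest is replaced by the grid. Once the parameters are rounded, the queries decouple, and one only has to bound the length of an interval on which a function of one variable is small.

\paragraph{Examples of Impostors.}
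Each example below satisfies all the hypotheses printed by \citet{barzilai2025}, with $N=n=C=1$ and $f=k(\cdot,x_1)$. In each, reconstruction almost surely fails for every $m$. They show in turn that Proposition~\ref{prop:auto} needs its assumptions on dimension, continuity and connectedness.
\begin{enumerate}
\item Let $\X=\R$, $k(x,z)=e^{-|x-z|}$ and $x_1=0$, with $\D$ uniform on $(1,2)$. Both $f$ and the candidate $e^{-1}k(\cdot,1)$ equal $e^{-z}$ on $(1,2)$.
\item Let $\X=\R^d$, and let $k(x,z)$ be $1$ if $x=z$ and $0$ otherwise. The zero candidate agrees with $f$ on $\X\setminus\{x_1\}$.
\item Let $\X$ consist of two disjoint open balls. Let $k$ be the RBF kernel on pairs from the same ball and $0$ on other pairs. If $x_1$ lies in one ball and $\D$ is uniform on the other, every query returns $0$.
\end{enumerate}

\paragraph{Optimality of the Number of Queries.}
The union bound loses nothing for this class of kernels.

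\begin{proposition}\label{prop:sharp}
For all $n,d\ge1$ there are an analytic, strictly p.d.\ kernel on $\R^d$ and an attacked model with $N=n$ and $C=1$ such that reconstruction from $n(d+1)$ standard Gaussian queries fails with positive probability.
\end{proposition}

\section{Discussion and Limitations}
The reconstruction theorem reduces to comparing $\eps^{-p}$ grid points with sets of volume $\eps^m$. Analyticity serves only to provide smoothness and a nonzero derivative at each regular query.

Like the original theorem, Thm.~\ref{thm:main} concerns exact answers and global minimizers, and says nothing about noise or the convergence of gradient descent. It also does not exploit multiple outputs. \citet{barzilai2025} suggest that about $n(d+C)/C$ queries may suffice when the outputs are sufficiently different from each other, and we do not address that question.

\appendix
\section{Proofs}\label{app:proofs}

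\subsection{The Union Bound}\label{app:union}
Let $\Hc$ be a countable family of real $C^1$ functions $h(\theta,z)$, each defined on an open subset of $\R^p\times\R^d$. We say that $\theta$ \emph{catches} $z$ if some $h\in\Hc$ has a simple zero there, meaning $h(\theta,z)=0$ and $\nabla_zh(\theta,z)\ne0$.

\begin{lemma}\label{lem:union}
If $m>p$, then for Lebesgue almost every $(z_1,\dots,z_m)$, no $\theta$ catches all the $z_j$.
\end{lemma}

\begin{proof}
Suppose that $\theta$ catches each $z_j$, by means of $h_j\in\Hc$. Choose closed boxes $Q\ni\theta$ and $R_j\ni z_j$ with rational vertices, so small that on $Q\times R_j$ the function $h_j$ is defined and one of its $z$-derivatives $\partial_{\ell_j}h_j$ has no zero. There are countably many choices of $Q$ and $(h_j,R_j,\ell_j)_{j\le m}$, so it suffices to show that the tuples arising from one fixed choice form a null set.

By compactness, there is $L>0$ such that $\|\nabla_\theta h_j\|\le L$ and $|\partial_{\ell_j}h_j|\ge1/L$ on $Q\times R_j$ for all $j$. Take a grid of $O(\eps^{-p})$ points of $Q$ that comes within $\eps$ of every point of $Q$. If $\theta'$ is a grid point within $\eps$ of $\theta$, the mean value theorem gives
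\[
z_j\in S_j(\theta'):=\{z\in R_j:\ |h_j(\theta',z)|\le L\eps\}\qquad\text{for all }j.
\]
By the mean value theorem again, two points of $S_j(\theta')$ that differ only in coordinate $\ell_j$ are at most $2L^2\eps$ apart. By Fubini's theorem, $S_j(\theta')$ thus has volume $O(\eps)$, uniformly in $\theta'$. All the tuples in question lie in $\bigcup_{\theta'}S_1(\theta')\times\dots\times S_m(\theta')$, whose volume is $O(\eps^{m-p})$. Let $\eps\to0$.
\end{proof}

\subsection{Proof of Thm.~\ref{thm:main}}\label{app:main}
\begin{proof}
An impostor that agrees with $f$ on $U$ is a minimizer with probability at least $\D(U)^m>0$. For the converse, assume that there is no impostor.

Let $p=n(d+1)$ and write $\theta=(y_1,\dots,y_n,a_1,\dots,a_n)\in\X^n\times\R^n\subseteq\R^p$. For $t\in\Q^C$ put
\[
g_t(\theta,z)=\sum_{i=1}^na_i\,k(z,y_i)-\langle t,f(z)\rangle .
\]
Let $\Hc$ be the countable family consisting of
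\begin{enumerate}
\item[(a)] the first coordinates of the maps $z-\Gamma_s(y_i)$ and $z-\Gamma_s(x_i)$, for all $s$ and $i$;
\item[(b)] each $g_t$ and its $z$-derivatives of all orders, on the open set where $g_t$ is analytic.
\end{enumerate}
Since $\D$ has a density, Lemma~\ref{lem:union} shows that almost surely no $\theta$ catches all the queries. Almost surely the queries also lie in the support of $\D$, so that all their neighborhoods have positive probability. Fix queries with both properties, and suppose that some minimizer has $\hat f\not\equiv f$.

As $\hat f$ is not an impostor, $\hat f-f$ is not identically zero near any $z_j$. So for each $j$, the vectors $t\in\R^C$ for which $\langle t,\hat f-f\rangle$ is identically zero near $z_j$ form a proper subspace. Choose a rational $t$ outside these $m$ subspaces (if $C=1$, take $t=1$), and define $\theta$ by $y_i=\hat x_i$ and $a_i=\langle t,\hat\alpha_i\rangle$. Then $g_t(\theta,\cdot)=\langle t,\hat f-f\rangle$ vanishes at every query, but on no neighborhood of one. We check that $\theta$ catches each $z_j$.
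\begin{itemize}
\item If $z_j$ equals some $\Gamma_s(y_i)$ or $\Gamma_s(x_i)$, then a function in (a) vanishes at $(\theta,z_j)$, and its $z$-gradient is $(1,0,\dots,0)$.
\item Otherwise $g_t$ is analytic near $(\theta,z_j)$, so some $z$-derivative of $g_t$ is nonzero at this point. Take one of least order. The order is positive, and removing one differentiation gives a function in (b) that vanishes at $(\theta,z_j)$ and has nonzero $z$-gradient there.
\end{itemize}
This is a contradiction, so every minimizer has $\hat f\equiv f$.

Finally, collect terms to write $0\equiv\hat f-f=\sum_{u\in T}b_u\,k(\cdot,u)$, where $T$ is the set of all $x_i$ and $\hat x_i$, and $b_u$ is the left side of Eq.~(\ref{eq:coef}) minus its right side. Evaluate at the points of $T$. The kernel matrix of $T$ is invertible, so every $b_u$ is zero.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:auto}}
\begin{proof}
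The function $\hat f-f$ is continuous, and it is analytic near every point outside a countable set $S$, which we take to be empty if $k$ is analytic. Let $W\neq\emptyset$ be the interior of its zero set, and let $B\subseteq\X$ be any open ball containing a point $w\in W$. On a chord of $B$ through $w$ that misses $S\setminus\{w\}$, the function is analytic and is zero near $w$, so it is zero on the whole chord. If $S$ is empty, these chords cover $B$. If $d\ge2$, only countably many directions are excluded, so their union is dense in $B$. In both cases $B\subseteq W$, by continuity. Hence $W$ is closed in $\X$ as well as open, and $W=\X$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:sharp}}
\begin{proof}
Let $p=n(d+1)$ and fix distinct points $x_1,\dots,x_n,y_1,\dots,y_n,w_1,\dots,w_p\in\R^d$. For a polynomial map $P:\R^d\to\R^p$ that sends $w_1,\dots,w_p$ to the standard basis, set
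\[
k(x,z)=e^{-\|x-z\|^2}+\langle P(x),P(z)\rangle,\qquad
\Phi(x)=\big(k(w_j,x)\big)_{j\le p}=\big(e^{-\|x-w_j\|^2}\big)_{j\le p}+P(x).
\]
This kernel is analytic and strictly p.d. The values and first derivatives of a polynomial can be prescribed freely at finitely many points. We may therefore choose $P$ so that $\Phi(x_i)=\Phi(y_i)$ for all $i$, and the $p$ vectors $\Phi(y_i),\partial_1\Phi(y_i),\dots,\partial_d\Phi(y_i)$, $i\le n$, form a basis of $\R^p$.

Let $f=\sum_ik(\cdot,x_i)$. At the queries $z_j=w_j$, the $p$ equations $\hat f(z_j)=f(z_j)$ are solved by $\hat x_i=y_i$ and $\hat\alpha_i=1$, and their Jacobian in these $p$ unknowns has that basis as its columns. By the implicit function theorem, all query tuples near $(w_1,\dots,w_p)$ admit a solution with each $\hat x_i$ near $y_i$, and hence different from every training point. These tuples have positive probability.
\end{proof}

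\end{document}
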